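# Lévy Area of the Fundamental Martingale and Pathwise Stability of Likelihood Estimators for Multi-Dimensional Fractional Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Lévy area makes likelihood inference pathwise stable for differential equations driven by a multi-dimensional fractional Brownian motion. The Hurst parameter $H$ is known, the horizon is fixed, the coefficients have enough bounded derivatives and the volatility is uniformly invertible. The noise is either additive, with any $H\in(0,1)$, or multiplicative, with $H>\frac14$, bounded coefficients and the canonical rough path observed. For $H\ne\frac12$, the likelihood is continuous in the canonical rough path (in the Hölder path if $H\le\frac14$) if and only if the drift satisfies a curl-free condition. One additional process restores stability for every such drift: the Lévy area of the Molchan transform of the observation. Its definition involves neither the drift nor the volatility, and the log-likelihood is locally Lipschitz in the enhanced observation and the coefficients. The proof uses a pathwise Itô-type integral, defined for all $H\in(0,1)$, which is a local martingale for every adapted controlled integrand.

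**Keywords.** Itô integration, Lévy area, Fundamental martingale, FOU processes, Maximum likelihood, Pathwise stability.

**MSC[2020]:** 60L20, 60G22, 62M09, 60H05.

## 1. Introduction

Likelihood methods for continuously observed processes are built on stochastic integrals, which need not depend continuously on the data. For multi-dimensional diffusions, Diehl, Friz and Mai [6] showed that the maximum likelihood estimator (MLE) can be discontinuous in the uniform norm, and that it becomes continuous once the Lévy area is added to the observation. This article treats the same question for

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x_0\in\mathbb R^d,\quad t\in[0,T],\tag{1.1}$$

where $B$ is a $d$-dimensional fractional Brownian motion (fBM) with known Hurst parameter $H$. We work under either of the following assumptions.

* **(A)** $H\in(0,1)$, $\sigma$ is a constant invertible matrix, and $b\in C^3$ has bounded derivatives of orders 1, 2 and 3.
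* **(M)** $H\in(\frac14,1)$ and $b,\sigma,\sigma^{-1}\in C_b^5$. The equation is driven by the canonical lift of Coutin and Qian [5], and its solution is observed as a rough path.

The basic example is the fractional Ornstein–Uhlenbeck (fOU) process, with $b(x)=-\Gamma x$ and constant $\sigma$.

In dimension one, the MLE was studied by Kleptsyna and Le Breton [12] and by Tudor and Viens [20]. Multi-dimensional likelihood methods appear in Nakajima [16] and in Marushkevych and Wallbrink [14]. These works concern statistical accuracy. On stability, [6] evaluates the Brownian MLE on fractional paths and proves continuity as $H\to\frac12$, but that estimator is not the MLE of the fractional model.

Our starting point is the work of Qian and Xu [19]. For $\frac13<H\le\frac12$ and symmetric positive-definite $\Gamma$, they construct a least squares estimator which is strongly consistent and continuous in a rough path metric. They use a non-geometric lift, chosen so that the integral of $X$ against $B$ has zero expectation. As they point out, this lift depends on the unknown $\Gamma$. It also relies on the canonical Lévy area, which is unavailable for $H\le\frac14$. One is led to ask for a lift that is determined by the observation and gives both zero expectation and stability for all drifts at once.

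We show that such a lift is given by the Lévy area $A(X)$ of the Molchan transform

$$\mathcal MX_t=c_H\int_0^t\big(s(t-s)\big)^{1/2-H}\,dX_s .$$

First, for every $H\in(0,1)$, the pair $(B,A(B))$ supports a pathwise integral which is a local martingale for every adapted controlled integrand (Theorem 2.6). This integral extends the Cameron–Martin inner product, rather than the Riemann–Stieltjes integral.

Second, under (A) or (M), the log-likelihood is a locally Lipschitz function of the observation, of $A(X)$ and of $(b,\sigma)$ (Theorem 4.1). This gives stability of the MLE in linear families and of Bayesian posteriors, and it answers the fractional versions of questions (Q2) and (Q3) of [6].

Third, the usual Lévy area cannot replace $A(X)$ when $H\neq\frac12$. The likelihood is continuous in the canonical rough path, or in the Hölder path if $H\le\frac14$, exactly when $D(\sigma^{-1}b)\,\sigma$ is symmetric (Theorem 4.4). For fOU processes with $d\ge2$, the MLE of the full drift matrix is essentially unbounded on every open set of positive probability. This happens even for $H>\frac12$, where no area is needed to solve (1.1).

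The positive results rest on the fact that $\mathcal M$ turns paths controlled by $B$ into paths controlled by a process of Brownian regularity. Hence one area suffices for all $H$. By contrast, the integrals $\int f(B)\,dW$ of rough volatility need more and more terms as $H\downarrow0$ [1]. The negative result rests on paths that move back and forth along a parabola. Such paths enclose no area, but their Molchan transforms do.

Several tools are borrowed. The martingale $\mathcal MB$ is due to Molchan and to Norros, Valkeila and Virtamo [17], and formula (2.3) is a form of an identity in [12]. Controlled paths are due to Gubinelli [10]. Proposition 2.3 is an elementary Schauder estimate in the spirit of [11, 18]. The translation argument in Section 3 follows the support theorems of [13, 9]. In related work, Cass, Crisan and Iannucci [3] lift an observation jointly with its underlying Brownian motion, for a filtering model whose drift passes through the Volterra kernel. Meerson and Sasorov [15] observed an irreversibility of closed paths under the fractional action which is akin to Lemma 3.2.

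Section 2 constructs the lift and the integral. Section 3 compares the two Lévy areas. Section 4 contains the results on estimators, and Section 5 treats discrete observations.

## 2. Lifted paths and Itô integration

### 2.1 Preliminaries

Put $\kappa=\frac12-H$. Fix $0<\varepsilon<\frac14\min(H,1-H)$ and set

$$\alpha=H-\varepsilon,\qquad\beta=\tfrac12-\varepsilon,\qquad\gamma=3\varepsilon .$$

Then

$$\beta=\alpha+\kappa>0,\qquad\gamma<\alpha,\qquad\beta+\gamma<1<2\beta+\gamma,\qquad\beta+\kappa>0 .$$

If $H>\frac14$, we put $N=\lfloor1/H\rfloor$ and take $\varepsilon$ so small that $\lfloor1/\alpha\rfloor=N$. If $H\le\frac14$, we put $N=1$. Let $\mathscr C$ be the space of weakly geometric $\alpha$-Hölder rough paths with $N$ levels, with the usual inhomogeneous metric, starting points included. For $N=1$ this is the Hölder space $C^\alpha$. The lift of a smooth path $g$ is denoted by $S(g)$.

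We write $f_{s,t}=f_t-f_s$, $a\otimes b=ab^{\top}$ and $a\wedge b=a\otimes b-b\otimes a$. The Hölder seminorm is $\|\cdot\|_\alpha$, and

$$\Delta=\{(s,t):0<t/2\le s\le t\le T\}.$$

Constants in $\lesssim$ may depend on $H,\varepsilon,T,d$ and on bounds for the norms of the data. "Locally Lipschitz" means Lipschitz on bounded sets.

We use the sewing lemma [8, Lemma 4.2]. Suppose that $\delta\Xi_{s,u,t}:=\Xi_{s,t}-\Xi_{s,u}-\Xi_{u,t}$ is bounded by $K|t-s|^\mu$ with $\mu>1$. Then the Riemann sums of $\Xi$ over $[s,t]$ converge, and the limit is within $C_\mu K|t-s|^\mu$ of $\Xi_{s,t}$.

We also use the standard continuity of rough integrals, solution maps and translations by Lipschitz paths [9, Chapters 9 and 10]. The canonical lift $\mathbf B\in\mathscr C$ of fBM, which is $B$ itself if $N=1$, has the following properties [5], [9, Chapter 15].

* **(F1)** It is the limit in probability of the lifts of the dyadic linear interpolations. Hence, for a possibly random $C^1$ path $g$, the lift of $B+g$ is the translate of $\mathbf B$ by $g$.
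* **(F2)** Its homogeneous Hölder norm $|||\mathbf B|||$ has Gaussian tails.
* **(F3)** Let $B=\sum_k\xi_kf_k$, where $(f_k)$ is an orthonormal basis of the scalar Cameron–Martin space and the $\xi_k$ are independent $N(0,\mathrm{Id})$ vectors. Then the lift of $\sum_{k>n}\xi_kf_k$ tends to $0$ in probability in $\mathscr C$ [9, Section 15.4].

### 2.2 The Molchan transform

Let $G$ be the Gamma function. For $f\in C^\alpha$ define

$$\mathcal Mf_t=c_H\int_0^tr^\kappa(t-r)^\kappa\,df_r,\qquad c_H^{-2}=\frac{2H\,G(\frac32-H)^3\,G(H+\frac12)}{G(2-2H)} .$$

The integral is improper at both ends, and is defined by integration by parts on compact subintervals of $(0,t)$.

**Lemma 2.1.** *The integral converges, and $|\mathcal Mf_t|\lesssim\|f\|_\alpha t^{\beta+\kappa}$. Let $(s,t)\in\Delta$ and $\eta\in\{0,\gamma\}$, and suppose that*

$$|f_{u,v}|\le K(v-u)^\alpha(t-u)^\eta\quad\text{for }0\le u<v\le t .$$

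*Then $|(\mathcal Mf)_{s,t}|\lesssim K\,t^\kappa(t-s)^{\beta+\eta}$.*

*Proof.* On an interval $J$, integration by parts gives

$$\Big|\int_J\phi\,df\Big|\le\Big(\sup_J|\phi|+|J|\sup_J|\phi'|\Big)\operatorname{osc}_Jf.\tag{2.1}$$

Cut $(0,t)$ into dyadic blocks accumulating at $0$ and $t$. A block of length $\ell$ contributes $\lesssim\|f\|_\alpha t^\kappa\ell^\beta$ to $\mathcal Mf_t$. This proves the first assertion.

Let $h=t-s$. Then

$$c_H^{-1}(\mathcal Mf)_{s,t}=\int_0^sr^\kappa\big[(t-r)^\kappa-(s-r)^\kappa\big]df_r+\int_s^tr^\kappa(t-r)^\kappa\,df_r .$$

We apply (2.1) to three families of blocks.

* For $[\ell,2\ell]$ with $\ell=2^{-j}s$ and $j\ge2$, the bound is $\lesssim Kht^{\kappa-1+\eta}\ell^\beta$. The sum is $\lesssim Kt^\kappa h\,t^{\beta+\eta-1}$.
* For $[s-2\ell,s-\ell]$ with the same $\ell$, the bound is $\lesssim Kt^\kappa h\,\ell^{\beta+\eta-1}$ if $\ell\ge h$. It is $\lesssim Kt^\kappa(\ell^\kappa+h^\kappa)\ell^\alpha h^\eta$ if $\ell<h$.
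* For $[t-2\ell,t-\ell]$ with $\ell=2^{-j}h$ and $j\ge1$, the bound is $\lesssim Kt^\kappa\ell^{\beta+\eta}$.

Since $\alpha,\beta>0$ and $\beta+\eta<1$, each family sums to $\lesssim Kt^\kappa h^{\beta+\eta}$. ∎

By [17], for every $H\in(0,1)$, the process $M=\mathcal MB$ is a continuous Gaussian martingale which generates the same filtration as $B$, and

$$\langle M^i,M^j\rangle_t=\delta_{ij}\int_0^tr^{2\kappa}dr.\tag{2.2}$$

It is called the fundamental martingale. To transform drifts, we define, for $y\in C^\alpha$,

$$\mathcal Qy_t=c_H\frac{G(1+\kappa)^2}{G(1+2\kappa)}\,y_0+t^{-2\kappa}\mathcal My_t+\kappa\int_0^tr^{-1-2\kappa}\mathcal My_r\,dr.\tag{2.3}$$

By Lemma 2.1, the last two terms are $O(\|y\|_\alpha t^\alpha)$. So $\mathcal Qy$ is continuous on $[0,T]$, and $\sup|\mathcal Qy|\lesssim|y_0|+\|y\|_\alpha$.

**Lemma 2.2.** *For $y\in C^\alpha$,*

$$\mathcal M\Big(\int_0^\cdot y_r\,dr\Big)_t=\int_0^tr^{2\kappa}\mathcal Qy_r\,dr.\tag{2.4}$$

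*The operator $\mathcal M$ vanishes only on constants. The operator $\mathcal Q$ is injective and multiplies each monomial by a positive constant.*

*Proof.* Let $\mathrm{Be}$ be the Beta function. For an integer $p\ge1$,

$$\mathcal M(t^p)=c_H\,p\,\mathrm{Be}(p+\kappa,1+\kappa)\,t^{p+2\kappa},\qquad\mathcal Q(t^p)=c_H(p+\kappa)\,\mathrm{Be}(p+\kappa,1+\kappa)\,t^p .$$

Together with the constant term in (2.3), these formulas give (2.4) for polynomials. They also give, for polynomials $f$,

$$\int_0^t\mathcal Mf_r\,dr=c_H\int_0^t(t-s)^\kappa\Big(\int_0^sr^\kappa\,df_r\Big)ds .$$

Both identities extend to $C^\alpha$. Indeed, polynomials are dense in $C^\alpha$ for a slightly weaker Hölder norm, and Lemma 2.1 holds for that norm too.

If $\mathcal Mf=0$, injectivity of fractional integration gives $\int_0^\cdot r^\kappa df_r=0$, so $f$ is constant. Injectivity of $\mathcal Q$ now follows from (2.4). ∎

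By the Lusin–Souslin theorem, $\mathcal M$ has a Borel inverse on the image of the $C^\alpha$ paths starting at $0$. Equality and equivalence of laws on such paths may therefore be checked after applying $\mathcal M$.

### 2.3 Pathwise integration

A *lifted path* is a pair $(x,A)$, where $x\in C^\alpha([0,T],\mathbb R^d)$ and $A$ maps $\Delta$ to the antisymmetric matrices. With $m=\mathcal Mx$, we require

$$A_{s,t}=A_{s,u}+A_{u,t}+\tfrac12m_{s,u}\wedge m_{u,t},\qquad\|A\|:=\sup_\Delta\frac{|A_{s,t}|}{t^{2\kappa}(t-s)^{2\beta}}<\infty.\tag{2.5}$$

The distance between two lifted paths is $|x_0-\tilde x_0|+\|x-\tilde x\|_\alpha+\|A-\tilde A\|$. We put $\mathbb M_{s,t}=\frac12m_{s,t}\otimes m_{s,t}+A_{s,t}$, so that $\delta\mathbb M_{s,u,t}=m_{s,u}\otimes m_{u,t}$.

Let $\pi_n[s,t]$ be the partition of $[s,t]$ by the points of $2^{-n}\mathbb Z$. We call $x$ *liftable* if the limit

$$A(x)_{s,t}=\lim_{n\to\infty}\frac12\sum_{[u,v]\in\pi_n[s,t]}m_{s,u}\wedge m_{u,v}\tag{2.6}$$

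exists locally uniformly on $\Delta$ and has finite norm. Then $(x,A(x))$ is a lifted path. This definition uses only $x$ and $H$.

A path $y$ in $\mathbb R^d$ is *controlled by $x$*, with matrix-valued derivative $y'\in C^\gamma$, if $R_{s,t}=y_{s,t}-y'_sx_{s,t}$ is $O(|t-s|^{\alpha+\gamma})$ for $0\le s\le t\le T$. Its size is

$$|y_0|+|y'_0|+\|y'\|_\gamma+\|R\|_{\alpha+\gamma}.$$

Distances are obtained by taking differences in each term, also when the reference paths differ.

**Proposition 2.3.** *If $y$ is controlled by $x$, then for $(s,t)\in\Delta$ and $\theta=(t-s)/t$,*

$$|(\mathcal My)_{s,t}-y'_sm_{s,t}|\lesssim t^\kappa(t-s)^{\beta+\gamma},\tag{2.7}$$

$$|(\mathcal Qy)_{s,t}-s^{-2\kappa}y'_sm_{s,t}|\lesssim t^\alpha\theta^{\beta+\gamma}.\tag{2.8}$$

*In the corresponding weighted norms, both remainders are locally Lipschitz in $(x,y,y')$.*

*Proof.* Fix $t$ and put $f=y-y'_tx$. Then

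$$f_{u,v}=R_{u,v}+(y'_u-y'_t)x_{u,v}.\tag{2.9}$$

So Lemma 2.1 applies with $\eta=\gamma$ and $K=\|R\|_{\alpha+\gamma}+\|y'\|_\gamma\|x\|_\alpha$. This gives (2.7) with $y'_t$ in place of $y'_s$. The case $\eta=0$ gives $|m_{s,t}|\lesssim t^\kappa(t-s)^\beta$, so we may replace $y'_t$ by $y'_s$.

By (2.3) and Lemma 2.1, $(\mathcal Qy)_{s,t}-s^{-2\kappa}(\mathcal My)_{s,t}=O(t^\alpha\theta)$. Also $t^{-\kappa}(t-s)^{\beta+\gamma}=t^{\alpha+\gamma}\theta^{\beta+\gamma}$. This proves (2.8).

The right side of (2.9) is linear in $R$ and bilinear in $(y',x)$. The same argument applied to $f-\tilde f$ therefore gives the Lipschitz bounds. ∎

**Proposition 2.4.** *Let $(x,A)$ be a lifted path and let $y$ be controlled by $x$. Put*

$$\Xi_{s,t}=\mathcal Qy_s\cdot m_{s,t}+s^{-2\kappa}\operatorname{tr}(y'_s\mathbb M_{s,t}).$$

*With $\pi$ running over the partitions of $[\tau,t]$, the limit*

$$I_t(y;x,A)=\lim_{\tau\downarrow0}\lim_{|\pi|\to0}\sum_{[u,v]\in\pi}\Xi_{u,v}-\frac12\int_0^t\operatorname{tr}y'_r\,dr$$

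*exists. It defines a locally Lipschitz map from $(x,A,y,y')$ to $C[0,T]$, with the following properties.*

*(i) If $y'$ is symmetric, then $I$ does not involve $A$, and is defined and locally Lipschitz in $(x,y,y')$ alone.*

*(ii) If $a$ is a continuous antisymmetric matrix function with compact support in $(0,T)$, and $(\int a)_{s,t}=\int_s^ta_r\,dr$, then*

$$I_T\big(y;x,A+{\textstyle\int}a\big)=I_T(y;x,A)+\int_0^Tr^{-2\kappa}\operatorname{tr}(y'_ra_r)\,dr.\tag{2.10}$$

*Proof.* We have

$$\delta\Xi_{s,u,t}=-\big[(\mathcal Qy)_{s,u}-s^{-2\kappa}y'_sm_{s,u}\big]\cdot m_{u,t}-\operatorname{tr}\big[(u^{-2\kappa}y'_u-s^{-2\kappa}y'_s)\mathbb M_{u,t}\big].$$

Since $\alpha+\beta+\kappa=2\beta$, estimates (2.5) and (2.8) give

$$|\delta\Xi_{s,u,t}|\lesssim\tau^{2\beta}\big((t-s)/\tau\big)^{2\beta+\gamma}\qquad\text{for }\tau/2\le s\le u\le t\le\tau .$$

The sewing lemma applies on $[\tau/2,\tau]$, and the integral over this block is $O(\tau^{\beta+\kappa}+\tau^{2\beta})$. These bounds are summable over $\tau=2^{-j}t$. The same estimates for $\Xi-\tilde\Xi$ give the Lipschitz property.

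If $y'$ is symmetric, then $\operatorname{tr}(y'_sA_{s,t})=0$, and the formula for $\delta\Xi$ holds with $\frac12m\otimes m$ in place of $\mathbb M$. This proves (i). Formula (2.10) follows directly from the Riemann sums. ∎

A controlled path inherits an area from its reference path.

**Proposition 2.5.** *Let $(x,A)$ be a lifted path and let $z$ be controlled by $x$. There is a unique lifted path $(z,A^z)$ with*

$$|A^z_{s,t}-z'_sA_{s,t}z_s'^{\top}|\lesssim t^{2\kappa}(t-s)^{2\beta+\gamma}.$$

*It is locally Lipschitz in $(x,A,z,z')$. With $\zeta=\mathcal Mz$, it is given by*

$$A^z_{s,t}=\lim_{|\pi|\to0}\sum_{[u,v]\in\pi}\Big(\tfrac12\zeta_{s,u}\wedge\zeta_{u,v}+z'_uA_{u,v}z_u'^{\top}\Big).\tag{2.11}$$

*Proof.* Applying $\delta$ to the summand at $u\le w\le v$ gives

$$\tfrac12\big[(z'_um_{u,w})\wedge(z'_um_{w,v})-\zeta_{u,w}\wedge\zeta_{w,v}\big]+z'_uA_{w,v}z_u'^{\top}-z'_wA_{w,v}z_w'^{\top}.$$

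By (2.7), this is $O(t^{2\kappa}(v-u)^{2\beta+\gamma})$. Sewing gives the limit, the stated bound and the Lipschitz property. Splitting the sum at an intermediate point gives the identity in (2.5). The difference of two solutions is additive and locally $o(t-s)$, so it vanishes. ∎

Suppose that $z'$ has a bounded inverse. Then $x$ is controlled by $z$ with derivative $(z')^{-1}$. By uniqueness, the area which $A^z$ induces on $x$ is $A$.

### 2.4 FBM as a lifted path, and zero expectation

Below, "adapted" refers to the augmented filtration of $B$.

**Theorem 2.6.** *Let $H\in(0,1)$.*

*(i) Almost surely $B$ is liftable, with $A(B)_{s,t}=\frac12\int_s^tM_{s,r}\wedge dM_r$. The norm $\|A(B)\|$ has moments of all orders.*

*(ii) If $(Z,Z')$ is adapted and almost surely controlled by $B$, then $Z$ is almost surely liftable, and $A(Z)$ is the area induced by $A(B)$.*

*(iii) If $(Y,Y')$ is adapted and almost surely controlled by $B$, then almost surely*

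$$I_t(Y;B,A(B))=\int_0^t\mathcal QY_r\cdot dM_r,\qquad t\in[0,T],$$

*where the right side is an Itô integral. It is a local martingale. It is a square-integrable martingale with zero expectation if $\mathbb E(|Y_0|^2+\|Y\|_\alpha^2)<\infty$.*

*Proof.* Let $A_{s,t}=\frac12\int_s^tM_{s,r}\wedge dM_r$, which satisfies the identity in (2.5). Let $K_\tau$ be the supremum in (2.5) restricted to $\tau/2<t\le\tau$. On $[T/4,T]$, the process $M$ is a smooth time change of Brownian motion. So $K_T$ has all moments, by the Hölder regularity of Brownian area [8, Chapter 3]. By scaling, $K_\tau$ has the law of $(\tau/T)^{2\varepsilon}K_T$. Summing over $\tau=2^{-j}T$ shows that $\|A\|$ has all moments.

Let $P$ be a continuous adapted matrix process. We claim that

$$V_n(s,t):=\sum_{[u,v]\in\pi_n[s,t]}P_uA_{u,v}P_u^{\top}\longrightarrow0\quad\text{locally uniformly on }\Delta,\text{ a.s.}\tag{2.12}$$

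By stopping, we may assume that $P$ is bounded. For a dyadic rational $s_0>0$, the process $t\mapsto V_n(s_0,t)$, $t\in[s_0,T]$, is a martingale with second moment $O(2^{-n})$. By Doob's inequality and the Borel–Cantelli lemma, it tends to zero uniformly, almost surely. For $s\ge s_0$,

$$V_n(s,t)=V_n(s_0,t)-V_n(s_0,s)+O(2^{-2\beta n}).$$

This proves (2.12). Taking $P=\mathrm{Id}$ and using (2.5) gives (i). Taking $P=Z'$ and using (2.11) gives (ii).

For (iii), Itô's product rule and (2.2) give

$$\mathbb M_{u,v}=\int_u^vM_{u,r}\otimes dM_r+\tfrac12\,\mathrm{Id}\int_u^vr^{2\kappa}dr .$$

Consider the Riemann sums of $\Xi$ on $[\tau,t]$. The process $\mathcal QY$ is continuous and adapted, so $\sum\mathcal QY_u\cdot M_{u,v}$ converges in probability to the Itô integral. The iterated Itô integrals contribute a sum which tends to zero in probability, by the second moment bound used for (2.12). The remaining sum tends to $\frac12\int_\tau^t\operatorname{tr}Y'_r\,dr$. Letting $\tau\downarrow0$ proves the identity for each $t$, and both sides are continuous in $t$. The last assertion follows from the bound on $\sup|\mathcal QY|$. ∎

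**Remark 2.7.** For $H=\frac12$, we have $\mathcal Mx=x-x_0$ and $\mathcal Qy=y$, and $I$ is the usual Itô rough integral. For every $H$, the Itô correction has the classical form $\frac12\int\operatorname{tr}y'$. The memory of the noise is carried by $\mathcal M$ and $\mathcal Q$, which do not involve the drift.

## 3. The two Lévy areas of fBM

In this section we show that, for $H\ne\frac12$, the area $A(B)$ can be shifted freely while $\mathbf B$ stays arbitrarily close to a given smooth path.

### 3.1 Conditional expectations

We first note a compactness property. A set of lifted paths which is bounded for the norms defined with $\varepsilon/2$ is precompact for those defined with $\varepsilon$. Indeed, pairs with $t-s<h$ contribute $O(h^{\varepsilon/2})$ to the latter norms. On the remaining compact set of pairs, (2.5) gives equicontinuity and the Arzelà–Ascoli theorem applies.

**Lemma 3.1.** *Let $\mathcal G_n=\mathcal G_n^1\vee\dots\vee\mathcal G_n^d$, where $\mathcal G_n^i$ is contained in the $\sigma$-field generated by $B^i$. Suppose that $B^n=\mathbb E[B\,|\,\mathcal G_n]$ is almost surely liftable.*

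*If $\mathcal G_n$ increases to the $\sigma$-field generated by $B$, then $(B^n,A(B^n))\to(B,A(B))$ almost surely. If $\mathcal G_n$ decreases to a trivial $\sigma$-field, then $(B^n,A(B^n))\to0$ almost surely.*

*Proof.* The coordinates of $B$ are independent given $\mathcal G_n$, and the sums in (2.6) contain only products of different coordinates. So the sums for $B^n$ are the conditional expectations of those for $B$. The latter converge in $L^2$. Hence

$$A(B^n)_{s,t}=\mathbb E[A(B)_{s,t}\,|\,\mathcal G_n].$$

Apply Theorem 2.6(i) with $\varepsilon/2$. By the inequalities of Jensen and Doob, the corresponding norms of $(B^n,A(B^n))$ are almost surely bounded in $n$. The martingale convergence theorems identify the limit at rational times, and precompactness gives convergence in the metric. ∎

### 3.2 Oscillations along a parabola

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$.

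**Lemma 3.2.** *Let $i\ne j$, $\chi\in C_c^\infty(0,T)$ and $\phi(u)=\cos u+\sin2u$. Put*

$$\psi_n(t)=\chi(t)\phi(nt),\qquad h_n=n^{-H}\big(\psi_ne_i+\psi_n^2e_j\big).$$

*Then $S(h_n)\to0$ in $\mathscr C$ and $\|A(h_n)-\int a\|\to0$, where*

$$a_r=\tfrac12c_H^2G(1+\kappa)^2\,\big(1-2^{2H-1}\big)\,r^{2\kappa}\chi(r)^3\;e_i\wedge e_j.\tag{3.1}$$

*Proof.* By substitution, the iterated integrals of $h_n$ of order $k$ over $[s,t]$ are $n^{-kH}$ times those of the parabola $u\mapsto ue_i+u^2e_j$ between $\psi_n(s)$ and $\psi_n(t)$. They are therefore

$$\lesssim n^{-kH}\min(1,n(t-s))^k\le n^{-k\varepsilon}(t-s)^{k\alpha}.$$

This proves the first assertion.

For $F\in C_c^\infty(\mathbb R)$ and $\omega\to+\infty$, the endpoint expansion of Fourier integrals [7, Section 2.8] gives

$$\int_0^\infty u^\kappa e^{-\mathrm i\omega u}F(t-u)\,du=G(1+\kappa)(\mathrm i\omega)^{-1-\kappa}F(t)+O(\omega^{-2-\kappa}),$$

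uniformly for $t\in[0,T]$. Applying it to $F'$ shows that the error bound holds in $C^1$. Let $\rho\in C_c^\infty(0,T)$, and use the expansion for $F(r)=r^\kappa\rho(r)$ and $F(r)=r^\kappa\rho'(r)$. With $C=c_HG(1+\kappa)$, we get

$$\mathcal M(\rho e^{\mathrm i\omega\cdot})_t=C(\mathrm i\omega)^{-\kappa}t^\kappa\rho(t)e^{\mathrm i\omega t}+E_\omega(t),\qquad\|E_\omega\|_{C^1}=O(\omega^{-\kappa}).\tag{3.2}$$

Now

$$\phi(u)^2=1+\sin u+\tfrac12\cos2u+\sin3u-\tfrac12\cos4u .$$

Let $\phi_1$ and $\phi_2$ be obtained from $\phi$ and $\phi^2-1$ by multiplying the $k$-th harmonic by $k^{-\kappa}$ and shifting its phase by $-\pi\kappa/2$. The constant term of $\phi^2$ contributes $n^{-H}\mathcal M(\chi^2)e_j$ to $\mathcal Mh_n$, and this tends to zero in $C^1$. Since $H+\kappa=\frac12$, (3.2) gives

$$\mathcal Mh_n=\mu_n+o(1)\ \text{ in }C^1,\qquad\mu_n(t)=Cn^{-1/2}t^\kappa\big(\chi(t)\phi_1(nt)e_i+\chi(t)^2\phi_2(nt)e_j\big).$$

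All these functions vanish on a fixed neighbourhood of $0$, so the weight in $\|\cdot\|$ plays no role. The $\mu_n$ are bounded in $C^{1/2}$. Hence the error term changes the area over $[s,t]$ by $o(1)(t-s)^{3/2}$.

We have $\mu_n=O(n^{-1/2})$ and $\dot\mu_n=O(n^{1/2})$. So the $(i,j)$ entry of the area of $\mu_n$ is $O(t-s)$, uniformly in $n$. By averaging, it converges uniformly to

$$C^2\,\overline{\phi_1\phi_2'}\int_s^tr^{2\kappa}\chi(r)^3\,dr,$$

where the bar denotes the mean over a period. Since $2\beta<1$, the convergence also holds in $\|\cdot\|$.

Only the first two harmonics contribute to the mean, and their common phase shift does not affect it. Thus

$$\overline{\phi_1\phi_2'}=\overline{\cos^2u}-2^{-2\kappa}\,\overline{\sin^22u}=\tfrac12\big(1-2^{2H-1}\big),$$

which gives (3.1). ∎

### 3.3 Joint support

Let $\mathscr D$ be the space of pairs $(\mathbf w,A)$, where $\mathbf w\in\mathscr C$ lies over a path $w$ with $w_0=0$, and $(w,A)$ is a lifted path. Let $\mathscr S\subset\mathscr D$ be the closed set of points all of whose neighbourhoods have positive probability for $(\mathbf B,A(B))$. By the compactness property above and its standard analogue in $\mathscr C$, this law is carried by a separable set. Hence $(\mathbf B,A(B))\in\mathscr S$ almost surely.

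**Theorem 3.3.** *Let $H\in(0,1)$ with $H\ne\frac12$. Let $g\in C^2$ with $g_0=0$, and let $a$ be a continuous antisymmetric matrix function with compact support in $(0,T)$. Then*

$$\big(S(g),\,A(g)+{\textstyle\int}a\big)\in\mathscr S .$$

*Proof.* *Step 1: translations.* By (2.4), $\nu=\mathcal Mg$ has derivative $O(r^{2\kappa})$. Define $T_g$ on $\mathscr D$ by translating $\mathbf w$ by $g$ and adding to $A_{s,t}$ the term

$$\frac12\int_s^t\big(m_{s,r}\wedge d\nu_r+\nu_{s,r}\wedge dm_r+\nu_{s,r}\wedge d\nu_r\big),\qquad m=\mathcal Mw .$$

The first two integrals are linear in $w$. They are bounded by a constant times

$$\|w\|_\alpha t^{3\kappa}(t-s)^{1+\beta}\le\|w\|_\alpha T^{1-\alpha}\,t^{2\kappa}(t-s)^{2\beta}.$$

The third is $O(t^{4\kappa}(t-s)^2)$, so it has finite norm. Thus $T_g$ is a homeomorphism with inverse $T_{-g}$.

By (F1) and (2.6), $T_g$ maps $(\mathbf B,A(B))$ to the corresponding pair for $B+g$. By (2.4), $\nu$ is a Cameron–Martin path for $M$, so $B+g$ and $B$ have equivalent laws. Therefore $T_g\mathscr S=\mathscr S$.

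*Step 2: $0\in\mathscr S$.* Let $(p_k)$ be an orthonormal basis of $L^2([0,T],r^{2\kappa}dr)$ consisting of polynomials. By Lemma 2.2, there are polynomials $f_k$ with $f_k(0)=0$ and $\mathcal Q\dot f_k=p_k$. The vectors $\xi_k=\int_0^Tp_k\,dM$ are independent and standard Gaussian, and they generate the same $\sigma$-field as $B$.

Put $g_n=\sum_{k\le n}\xi_kf_k$. By (2.4), $\mathcal Mg_n=\mathbb E[M\,|\,\xi_1,\dots,\xi_n]$. Injectivity of $\mathcal M$ gives $g_n=\mathbb E[B\,|\,\xi_1,\dots,\xi_n]$. So $B=\sum\xi_kf_k$ is an expansion as in (F3), and $B-g_n=\mathbb E[B\,|\,\xi_k,\ k>n]$.

By Lemma 3.1 and (F3), $T_{-g_n}(\mathbf B,A(B))\to0$ in probability. By Step 1, these points lie in $\mathscr S$ almost surely. Since $\mathscr S$ is closed, $0\in\mathscr S$.

*Step 3: adding area.* Suppose that $(0,\int a^0)\in\mathscr S$. With $h_n$ and $a$ as in Lemma 3.2,

$$T_{h_n}\big(0,{\textstyle\int}a^0\big)=\big(S(h_n),A(h_n)+{\textstyle\int}a^0\big)\longrightarrow\big(0,{\textstyle\int}(a^0+a)\big).$$

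By induction, $(0,\int a)\in\mathscr S$ for every finite sum $a$ of functions of the form (3.1).

The constant in (3.1) is nonzero because $H\ne\frac12$. Mollifying cube roots shows that every $a$ in the statement is a uniform limit of such sums, with supports in a fixed compact subset of $(0,T)$. So $(0,\int a)\in\mathscr S$, and applying $T_g$ completes the proof. ∎

## 4. Pathwise stability of likelihood estimators

### 4.1 The likelihood as a function of the lifted path

Assume (A) or (M). Let $\mathbf X\in\mathscr C$ be the canonical rough path of the solution to (1.1), and let $P_b$ be its law, for fixed $\sigma$ and $x_0$. Put

$$v=\sigma^{-1}b,\qquad K_b=(Dv)\,\sigma .$$

Let $\mathbf x\in\mathscr C$ lie over $x$, and let $(x,A)$ be a lifted path. The path $z=\int_0^\cdot\sigma^{-1}(x)\,d\mathbf x$ is controlled by $x$ with derivative $\sigma^{-1}(x)$. The path $y=v(x)$ is controlled by $z$ with derivative $K_b(x)$, because

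$$y_{s,t}-K_b(x_s)z_{s,t}=\big[y_{s,t}-Dv(x_s)x_{s,t}\big]-K_b(x_s)\big[z_{s,t}-\sigma^{-1}(x_s)x_{s,t}\big].\tag{4.1}$$

We define

$$L_t(b,\sigma;\mathbf x,A)=I_t(y;z,A^z)-\frac12\int_0^t|\mathcal Qy_r|^2r^{2\kappa}\,dr.\tag{4.2}$$

Under (A), we have $z=\sigma^{-1}(x-x_0)$ and $A^z=\sigma^{-1}A(\sigma^{-1})^{\top}$. In that case $L$ uses only $(x,A)$, and no rough path over $x$ is needed.

Under (A), we measure $b$ by $|b(0)|+\sum_{k=1}^3\|D^kb\|_\infty$, and $\sigma,\sigma^{-1}$ by a matrix norm. Under (M), we measure $b,\sigma,\sigma^{-1}$ in $C_b^5$.

**Theorem 4.1.** *Assume (A) or (M).*

*(i) The map $(b,\sigma,\mathbf x,A)\mapsto L\in C[0,T]$ is locally Lipschitz. Under (A), it is locally Lipschitz in $(b,\sigma,x,A)$.*

*(ii) The measures $P_b$ and $P_0$ are equivalent, $X$ is almost surely liftable, and*

$$\frac{dP_b}{dP_0}=\exp L_T\big(b,\sigma;\mathbf X,A(X)\big)\quad\text{almost surely.}$$

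*Proof.* (i) Both brackets in (4.1) are $O(|t-s|^{2\alpha})$, and are locally Lipschitz in that norm. For the first bracket this is Taylor's formula. For the second it is the standard estimate for rough integrals, and under (A) that bracket vanishes. Since $\gamma<\alpha$, Propositions 2.4 and 2.5 give (i).

(ii) Let $X$ solve (1.1) with zero drift under a measure $\mathbb P$. Then $X$ is adapted and controlled by $B$ with derivative $\sigma(X)$. By Theorem 2.6(ii), it is liftable and $A(X)$ is induced by $A(B)$. Moreover $z=B$, and the observation after Proposition 2.5 gives $A^z=A(B)$. With $Y=v(X)$, Theorem 2.6(iii) yields

$$L_t=\int_0^t\mathcal QY_r\cdot dM_r-\frac12\int_0^t|\mathcal QY_r|^2r^{2\kappa}\,dr .$$

We have $\|Y\|_\alpha\le C\,|||\mathbf B|||$ with a deterministic constant $C$. This is clear under (A). Under (M), use the estimate $|X_{s,t}|\le C\,|||\mathbf B|||\,|t-s|^\alpha$ when $|||\mathbf B|||\,|t-s|^\alpha\le1$, and the boundedness of $v$ otherwise. By (F2), $\sup|\mathcal QY|$ has Gaussian tails. Novikov's condition therefore holds on each interval of a sufficiently fine partition, and $e^L$ is a martingale.

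Put $\tilde B=B-\int_0^\cdot Y_r\,dr$. By (2.4),

$$\mathcal M\tilde B=M-\int_0^\cdot r^{2\kappa}\mathcal QY_r\,dr .$$

By Girsanov's theorem, the law of this process under $e^{L_T}\mathbb P$ is the law of $M$ under $\mathbb P$. Hence $\tilde B$ is an fBM under $e^{L_T}\mathbb P$. By (F1), its lift is a translate of $\mathbf B$, so $\mathbf X$ solves (1.1) with drift $b$ and noise $\tilde B$. Since $e^{L_T}$ is a positive function of $\mathbf X$, assertion (ii) follows. ∎

Consider now a linear family $b_\vartheta=\sum_{k=1}^p\vartheta_kb_k$, and put $y^k=(\sigma^{-1}b_k)(x)$. Then $L_T=\vartheta\cdot\mathsf S-\frac12\vartheta^{\top}\mathsf F\vartheta$, where

$$\mathsf S_k=I_T(y^k;z,A^z),\qquad\mathsf F_{kl}=\int_0^T\mathcal Qy^k_r\cdot\mathcal Qy^l_r\;r^{2\kappa}\,dr .$$

**Corollary 4.2.** *Assume (A) or (M).*

*(i) The matrix $\mathsf F$ is invertible exactly when the paths $b_1(x_\cdot),\dots,b_p(x_\cdot)$ are linearly independent. The MLE $\widehat\vartheta_T=\mathsf F^{-1}\mathsf S$ is Lipschitz in $(\sigma,\mathbf x,A)$ on every bounded set on which $\mathsf F^{-1}$ is bounded.*

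*(ii) For any prior carried by a bounded set of drifts, the posterior is locally Lipschitz in $(\sigma,\mathbf x,A)$ for the total variation distance.*

*Proof.* The matrix $\mathsf F$ is a Gram matrix and $\mathcal Q$ is injective. This gives the criterion in (i). The posterior has density proportional to $e^{L_T}$ with respect to the prior. Both Lipschitz bounds now follow from Theorem 4.1(i). ∎

Conversely, the area can be recovered from the likelihoods of linear drifts.

**Proposition 4.3.** *Let $H\in(0,1)$ and $\sigma=\mathrm{Id}$. Let $(x^n,A^n)$ and $(x,A)$ be lifted paths with $x^n\to x$ in $C^\alpha$. If the processes $L$ converge uniformly on $[0,T]$ for every linear drift, then $A^n\to A$ locally uniformly on $\Delta$.*

*Proof.* Take $b(x)=x^ie_j-x^je_i$. The quadratic term in (4.2) converges, so the processes $I$ converge uniformly. Write $\mathcal Qx_r=r^{-2\kappa}m_r+\varpi_r$, where $\varpi$ is $C^1$ on $(0,T]$ by (2.3). Then $\operatorname{tr}y'=0$ and

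$$u^{2\kappa}\Xi_{u,v}=\big(m_u\wedge m_{u,v}+2A_{u,v}+u^{2\kappa}\varpi_u\wedge m_{u,v}\big)^{ij}.$$

Summing over partitions and using (2.5) gives

$$2A^{ij}_{s,t}=\int_s^tr^{2\kappa}\,dI_r-(m_s\wedge m_{s,t})^{ij}-\int_s^tr^{2\kappa}(\varpi_r\wedge dm_r)^{ij}.$$

After integration by parts, the right side is continuous in $(I,x)\in C[0,T]\times C^\alpha$, locally uniformly on $\Delta$. ∎

### 4.2 Instability in the canonical rough path topology

**Theorem 4.4.** *Assume (A) or (M), and $H\ne\frac12$. The density $dP_b/dP_0$ has a continuous version on $\mathscr C$ if and only if the matrix $K_b=D(\sigma^{-1}b)\,\sigma$ is symmetric at every point. More precisely:*

*(i) If $K_b$ is symmetric everywhere, then $L$ is a locally Lipschitz function of $\mathbf x$ alone.*

*(ii) Let $\mathbf x$ lie in the support of $P_0$, and suppose that $K_b(x_t)$ is not symmetric for some $t$. Then, for every open neighbourhood $U$ of $\mathbf x$ and every nonempty open interval $J\subset\mathbb R$,*

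$$P_0\Big(\mathbf X\in U,\ \log\frac{dP_b}{dP_0}\in J\Big)>0 .$$

*Proof.* Assertion (i) follows from Proposition 2.4(i).

For (ii), shrink $U$ so that every path in $U$ visits a point where $K_b$ is not symmetric. Let $\Phi$ be the continuous solution map of (1.1) with zero drift. The open set $\Phi^{-1}(U)$ has positive probability for $\mathbf B$. By (F1) and mollification, it contains $S(g)$ for some smooth $g$.

For $(\mathbf w,A)\in\mathscr D$, let $x^{\mathbf w}$ be the path under $\Phi(\mathbf w)$, and set

$$\Lambda(\mathbf w,A)=I_T\big(v(x^{\mathbf w});w,A\big)-\frac12\int_0^T|\mathcal Q(v(x^{\mathbf w}))_r|^2r^{2\kappa}\,dr .$$

This function is continuous on $\mathscr D$. By the proof of Theorem 4.1, the log-density equals $\Lambda(\mathbf B,A(B))$. By (2.10),

$$\Lambda\big(S(g),A(g)+{\textstyle\int}a\big)=\Lambda\big(S(g),A(g)\big)+\int_0^Tr^{-2\kappa}\operatorname{tr}\big(K_b(x^{S(g)}_r)\,a_r\big)\,dr.\tag{4.3}$$

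The antisymmetric part of $K_b(x^{S(g)}_r)$ is nonzero on an open time interval. So the last integral is a nonzero linear functional of $a$, and we can choose $a$ to put (4.3) in $J$. By Theorem 3.3, the open set $\{\Phi(\mathbf w)\in U,\ \Lambda\in J\}$ then meets $\mathscr S$. It therefore has positive probability, which proves (ii).

Finally, any point of $\mathbb R^d$ lies on a smooth path $x$ starting at $x_0$. Its lift is $\Phi(S(g))$ with $g=\int\sigma^{-1}(x)\,dx$, so it belongs to the support of $P_0$ by Theorem 3.3. If $K_b$ is not symmetric at that point, then (ii) shows that every version of the density is unbounded near $S(x)$. ∎

Under (A), the criterion says that $(\sigma\sigma^{\top})^{-1}b$ is a gradient. For the fOU process it says that $(\sigma\sigma^{\top})^{-1}\Gamma$ is symmetric.

Let $\widehat\Gamma_T$ be the MLE of $\Gamma$ over $\mathbb R^{d\times d}$. By Corollary 4.2, it is defined when the values of $X$ span $\mathbb R^d$, which holds almost surely.

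**Corollary 4.5.** *Let $X$ be an fOU process with $d\ge2$, $H\ne\frac12$, invertible $\sigma$ and any true drift matrix. Then $\widehat\Gamma_T$ is essentially unbounded on every open subset of $\mathscr C$ of positive probability.*

*Proof.* By equivalence of the laws, we may work under $P_0$. Intersect the given set with the open set where $\mathsf F$ is invertible, and choose $g$ as in the previous proof. Since $d\geq2$, some $K_{b_k}$ is not symmetric. By (2.10), for a suitable $a$, replacing $A(g)$ by $A(g)+\lambda\int a$ moves $\mathsf S$ by $\lambda$ times a nonzero vector. It leaves $\mathsf F$ unchanged. Take $\lambda$ arbitrarily large and apply Theorem 3.3. ∎

**Remark 4.6.** The negative results pass to weaker topologies, such as that of $p$-variation with $p\ge1/\alpha$. For additive noise and $\frac13<H<\frac12$, they also hold for lifts that differ from the canonical one by a deterministic function, since such a change preserves distances. The Itô lifts of [19] are of this type. For a classification of the local lifts of fBM, see Chevyrev and Ferrucci [4].

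### 4.3 Strong consistency for fOU processes

For completeness, we check that $\widehat\Gamma_T$ has the consistency sought in [19]. We claim no novelty here: see [12, 2] for $d=1$ and [14] for non-asymptotic bounds in higher dimensions.

**Proposition 4.7.** *Let $H\in(0,1)$, let $\sigma$ be constant and invertible, and let all eigenvalues of $\Gamma$ have positive real part. Then $\widehat\Gamma_T\to\Gamma$ almost surely as $T\to\infty$.*

*Proof.* Put $q_t=t^\kappa\mathcal QX_t$ and $p_t=q_t-t^{-\kappa}\mathcal MX_t$. Let $W=\int_0^\cdot r^{-\kappa}dM_r$, which is a Brownian motion. By (2.4), $t^{-\kappa}d\mathcal MX_t=-\Gamma q_t\,dt+\sigma\,dW_t$. Maximizing the likelihood gives

$$\widehat\Gamma_T-\Gamma=-\sigma\Big(\int_0^TdW_t\otimes q_t\Big)\Big(\int_0^Tq_t\otimes q_t\,dt\Big)^{-1}.$$

Differentiating (2.3) gives

$$dq_t=-\Gamma q_t\,dt+\sigma\,dW_t+\frac\kappa tp_t\,dt,\qquad dp_t=\frac\kappa tq_t\,dt .$$

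Let $O$ solve $dO=-\Gamma O\,dt+\sigma\,dW$ with $O_1=q_1$, and let $p^*_t=\sup_{[1,t]}|p|$. Variation of constants gives $|q_t-O_t|\le Cp_t^*/t$ for $t\ge1$. Almost surely $|O_t|\le Ct^{1/4}$, with a random constant $C$. Hence

$$p^*_t\le Ct^{1/4}+C\int_1^tr^{-2}p^*_r\,dr .$$

By Gronwall's lemma, $p_t^*\le Ct^{1/4}$, so $q-O\in L^2(1,\infty)$. Thus $T^{-1}\int_0^Tq\otimes q\,dt$ converges almost surely to the stationary covariance of $O$, which is positive definite. The strong law for martingales completes the proof. ∎

## 5. Estimators based on high-frequency data

For additive noise, the area $A(X)$ need not be measured, because it can be approximated from point samples. Let $t_k=kT2^{-n}$ for $1\le k\le2^n$. Let $R_H$ be the covariance of scalar fBM, and let $\mathsf R=(R_H(t_k,t_l))_{k,l}$. Define the Gaussian interpolation

$$X^n_t=x_0+\sum_{k,l}R_H(t,t_k)\,(\mathsf R^{-1})_{kl}\,(X_{t_l}-x_0).$$

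The path $X^n-x_0$ lies in the Cameron–Martin space. So $\mathcal MX^n=\int_0^\cdot r^{2\kappa}f_r\,dr$ for some $f\in L^2(r^{2\kappa}dr)$. Its area is an ordinary Lebesgue integral, and is $O(t^{2\kappa}(t-s))$ by the Cauchy–Schwarz inequality. In particular, $X^n$ is liftable.

**Theorem 5.1.** *Assume (A), with any $H\in(0,1)$, and fix $T$. Then, $P_b$-almost surely,*

$$(X^n,A(X^n))\longrightarrow(X,A(X)).$$

*Consequently, the functions (4.2) computed from the samples converge to the continuous-time log-likelihood, uniformly over bounded sets of drifts. In a linear family, the resulting estimators converge to the MLE on the event that $\mathsf F$ is invertible.*

*Proof.* Under $P_0$ we have $X=x_0+\sigma B$ and $X^n=x_0+\sigma\,\mathbb E[B\,|\,\mathcal G_n]$, where $\mathcal G_n$ is generated by the samples of $B$. These $\sigma$-fields increase to the $\sigma$-field generated by $B$, so Lemma 3.1 gives the convergence. It holds under $P_b$ because $P_b$ and $P_0$ are equivalent. The remaining assertions follow from Theorem 4.1(i) and Corollary 4.2. ∎

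**Remark 5.2.** The Lipschitz constants in this paper depend on $T$ and $H$. We make no claim of stability uniformly in the horizon, or under misspecification of $H$.

## References

1. C. Bayer, P. K. Friz, P. Gassiat, J. Martin, B. Stemper. A regularity structure for rough volatility. *Math. Finance* 30 (2020).
2. A. Brouste, M. Kleptsyna. Asymptotic properties of MLE for partially observed fractional diffusion system. *Stat. Inference Stoch. Process.* 13 (2010).
3. T. Cass, D. Crisan, A. Iannucci. Nonlinear stochastic filtering with Volterra Gaussian noises. arXiv:2506.09637.
4. I. Chevyrev, E. Ferrucci. Locality of rough path lifts. arXiv:2606.21049.
5. L. Coutin, Z. Qian. Stochastic analysis, rough path analysis and fractional Brownian motions. *Probab. Theory Related Fields* 122 (2002).
6. J. Diehl, P. Friz, H. Mai. Pathwise stability of likelihood estimators for diffusions via rough paths. *Ann. Appl. Probab.* 26 (2016).
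7. A. Erdélyi. *Asymptotic Expansions.* Dover, 1956.
8. P. K. Friz, M. Hairer. *A Course on Rough Paths*, 2nd ed. Springer, 2020.
9. P. K. Friz, N. B. Victoir. *Multidimensional Stochastic Processes as Rough Paths.* Cambridge University Press, 2010.
10. M. Gubinelli. Controlling rough paths. *J. Funct. Anal.* 216 (2004).
11. M. Hairer. A theory of regularity structures. *Invent. Math.* 198 (2014).
12. M. L. Kleptsyna, A. Le Breton. Statistical analysis of the fractional Ornstein–Uhlenbeck type process. *Stat. Inference Stoch. Process.* 5 (2002).
13. M. Ledoux, Z. Qian, T. Zhang. Large deviations and support theorem for diffusion processes via rough paths. *Stochastic Process. Appl.* 102 (2002).
14. D. Marushkevych, J. Wallbrink. Concentration inequalities and Lasso estimation for high-dimensional fractional Ornstein–Uhlenbeck processes. arXiv:2612.28214.
15. B. Meerson, P. V. Sasorov. Fractional Brownian motion in confining potentials: non-equilibrium distribution tails and optimal fluctuations. arXiv:2407.08461.
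16. S. Nakajima. The maximum likelihood type estimator of SDEs with fractional Brownian motion under small noise asymptotics in the rough case. arXiv:2406.07804.
17. I. Norros, E. Valkeila, J. Virtamo. An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. *Bernoulli* 5 (1999).
18. D. J. Prömel, M. Trabs. Paracontrolled distribution approach to stochastic Volterra equations. *J. Differential Equations* 302 (2021).
19. Z. Qian, X. Xu. Lévy area analysis and parameter estimation for fOU processes via non-geometric rough path theory. *Acta Math. Sci.* (2024); arXiv:1803.11039.
20. C. A. Tudor, F. G. Viens. Statistical aspects of the fractional stochastic calculus. *Ann. Statist.* 35 (2007).
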